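# The optimal trade-off between the two sketches of containment min hash at large size ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment min hash estimates the Jaccard index of a small set $A$ and a large set $B$ by testing a sample of $A$ against a Bloom filter of $B$. We determine the smallest error probability achievable by *any* pair of sketches, as a function of both sketch sizes. The result is asymptotic: $|A|$, the ratio $r=|B|/|A|$ and the ratio of the universe size to $|B|$ tend to infinity. The relative error $\delta$ and a lower bound on the containment are fixed, and shared randomness is free. Suppose the sketch of $A$ has $\kappa\log_2 r$ bits, for a fixed non-integer $\kappa$, and the sketch of $B$ has a fixed multiple of $r$ bits. For all but countably many $\delta$, the optimal error probability converges to that of the best experiment in which $\lfloor\kappa\rfloor$ sampled elements are tested against yes/no filters. When $\delta$ then tends to zero, the trade-off has an explicit formula. It is attained by one filter with both false positives and false negatives.

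Keywords: *Min hash, Jaccard index, containment, filters, space lower bounds.*

## 1. Introduction

Min hash [1] loses accuracy when one set is much larger than the other, as when a genome $A$ is compared with a metagenome $B$. Koslicki and Zabeti [10] addressed this by sampling from $A$ alone and querying a Bloom filter of $B$. Their main result is a Chernoff bound on the probability of a relative error $\delta$. Mash Screen [14] and FracMinHash [7, 8] also estimate containment. For fixed accuracy, FracMinHash with short fingerprints needs only $O(\log r)$ bits for $A$ and $O(r)$ bits for $B$, where $r=|B|/|A|$.

The closest optimality result we know is that of Pagh, Stöckel and Woodruff [16]. They show that $b$-bit min hash [12] estimates the intersection of two sets with variance optimal for its space, up to a constant factor. Related communication bounds concern correlation estimation [5] and sparse set disjointness [18]. For individual membership queries the exact cost is known. Following [2, 15], Guo and Li [4] show that it is a relative entropy per key. A general sketch, however, need not answer membership queries or contain any sampled element.

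In this manuscript we replace the bound of [10] by the exact limiting error probability of the best pair of sketches, with both sizes constrained at once (Theorem 3.1). We fix the accuracy and a lower bound on the containment, and let $|A|$ and $r$ grow in a universe much larger than $B$. For fixed $\delta$, outside a countable set, the answer is a variational formula that does not involve the set sizes. For $\delta\to0$ we solve it (Theorem 3.4). To our knowledge this joint trade-off is new. It matters when many genomes are stored for each metagenome, since the two sketches then carry different weights in the total space.

The main idea is that every pair of sketches can be imitated by a form of containment min hash. A sketch of $A$ must spend about $\log_2 r$ bits to single out one element, and everything else it says about $A$ is drowned out by the rest of $B$. After a little conditioning, the sketch of $B$ acts on the singled-out elements as independent noisy membership tests. The quality of these tests may vary from element to element, and their total relative entropy is limited by the length of the sketch.

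We borrow four tools: the decomposition of a family into spread pieces [3, 11], a level-$d$ inequality [9], the removal of correlations by conditioning on random coordinates [13, 17], and channel simulation by rejection sampling [6].

## 2. Methods

### 2.1. Preliminaries

#### 2.1.1. *Sketching schemes*

Let $|A|=m$ and $|B|=n$ in a universe of size $u$, and put $r=n/m$. The Jaccard index $J=|A\cap B|/|A\cup B|$ and the containment index $C=|A\cap B|/m$ satisfy

$$rJ=\frac{r}{r+1-C}\,C. \tag{2.1}$$

An *$(a,b)$-scheme* uses a shared random seed to map $A$ to $a$ bits and, separately, $B$ to $b$ bits. It computes an estimate $\hat J$ from the two sketches and the seed. As with idealized hash functions, the seed is not charged, and computation is unrestricted. Fix $c\in(0,1)$, and for $0<\delta<1$ define

$$t^*(a,b,\delta)=\inf_{\text{schemes}}\ \max_{A,B:\ C\ge c}P\big(|\hat J-J|\ge\delta J\big).$$

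Unless stated otherwise, limits are taken as

$$m\to\infty,\qquad r\to\infty,\qquad u/n\to\infty, \tag{2.2}$$

at arbitrary relative rates.

#### 2.1.2. *Relative entropy*

Distances between laws are in total variation. We write $D(P\|Q)$ for relative entropy in nats, and $D(q\|p)$ when the laws are Bernoulli. Put

$$\phi(L)=L\ln L-L+1,\qquad \psi_C(L)=1-C+CL.$$

If $L=dP/dQ$, then $D(P\|Q)=E_Q\phi(L)$, and $CP+(1-C)Q$ has density $\psi_C(L)$. Pinsker's inequality says that $E_Q|L-1|\le\sqrt{2D(P\|Q)}$.

#### 2.1.3. *Spread families*

Let a finite ground set be divided into blocks. Let $\pi$ be the law of a random set $A$ that takes at most one element from each block, independently over blocks. A family $\mathcal F$ is *$R$-spread* if $\pi(\mathcal F\mid H\subseteq A)\le R^{|H|}\pi(\mathcal F)$ for every possible $H$.

A *piece with core $S$* is a family whose members all contain $S$. Deleting $S$ from them gives its *link*, which we measure by the product law on the blocks not met by $S$. The next lemma is standard [3, 11].

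**Lemma 2.1.** *Let $R>1$ and $y>0$. Apart from a subfamily of measure at most $y$, any family can be partitioned into pieces whose cores satisfy $R^{|S|}\le1/y$ and whose links are $R$-spread and have measure at least $y$.*

*Proof.* While the remaining family $\mathcal G$ has measure at least $y$, choose an inclusion-maximal $S$ with $\pi(\mathcal G\mid S\subseteq A)\ge R^{|S|}\pi(\mathcal G)$. The empty set satisfies this inequality. Remove the members of $\mathcal G$ that contain $S$. The link has measure $\pi(\mathcal G\mid S\subseteq A)\in[R^{|S|}y,1]$, and maximality makes it $R$-spread. □

For a function $g$ on a product space, $g^{=d}$ denotes the degree-$d$ part of its Efron–Stein decomposition.

**Theorem 2.2** ([9, Thm 1.5], with globalness parameter 2). *There is an absolute constant $K_0$ with the following property. Let an event in a finite product probability space $(\Omega^s,\mu^s)$ have probability $e^{-h}$. Suppose that fixing any $j$ coordinates multiplies its probability by at most $2^j$. Then the density $g$ of the law conditioned on the event satisfies $\|g^{=d}\|_2^2\le(K_0h/d)^d$ for $1\le d\le h/4$.*

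For $d>h/4$ we have $\|g^{=d}\|_2^2\le\|g\|_2^2=e^h\le e^{4d}$. Hence, for an absolute constant $K_1$,

$$\|g^{=d}\|_2^2\le\big(K_1(1+h)\big)^d\qquad\text{for all }d\ge1. \tag{2.3}$$

### 2.2. Graded Containment Min Hash

#### 2.2.1. *The original method*

Containment min hash tests $k$ samples of $A$ against a Bloom filter of all of $B$, with false positive rate $p$. The proof of [10, Prop. 2.2] gives

$$P\big(|\hat J-J|\ge\delta J\big)\le2\exp\left(-\frac{k\,\delta'^2C^2}{3(C+p)}\right), \tag{2.4}$$

where $\delta'\to\delta$ as $r\to\infty$. The filter has $\Theta(n)$ bits.

#### 2.2.2. *Designs*

We allow several filters, each covering a small random part of the universe, and we allow false negatives. The following experiment describes the result.

A *design of size $k$* has finitely many *grades* $g$. Each grade has an intensity $\mu_g>0$, a false positive rate $p_g\in(0,1)$ and a true positive rate $q_g\in[p_g,1]$. With parameter $C$, the design runs as follows.

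1. Independently for each $g$, a Poisson$(\mu_g)$ number of tokens of grade $g$ appear.
2. A randomized rule sees these counts and selects at most $k$ tokens.
3. Each selected token independently answers yes with probability $p_g+C(q_g-p_g)$.
4. A randomized estimator computes $\hat C$ from the selected grades and their answers.

The *cost* is $\sum_g\mu_gD(q_g\|p_g)$. We also allow a design to be drawn at random from a finite list, in which case its cost is the largest in the list. For $\beta\in(0,\infty]$ put

$$\tau(k,\beta,\delta)=\inf_{\substack{\text{size }k\\ \text{cost}\le\beta}}\ \sup_{c\le C\le1}P_C\big(|\hat C-C|\ge\delta C\big). \tag{2.5}$$

This is nonincreasing in $\delta$. We write $\delta+$ and $\delta-$ for its one-sided limits. Three elementary facts will be needed.

**(D1)** A design can be run from $k$ Bernoulli$(C)$ coins, so changing $C$ by $\eta$ moves the law of $\hat C$ by at most $k\eta$. Conversely, one grade with $q=1$, small $p$ and large $\mu$ reproduces $k$ coins to any accuracy. Thus $\tau(k,\infty,\delta)$ is the minimax error probability for estimating $C\in[c,1]$ from $k$ coins.

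**(D2)** The cost can be multiplied by $1-\eta$ while moving the law of $\hat C$ by at most $k\eta$. To do so, split off an $\eta$ fraction of each grade, give it $q=p$, and select tokens without regard to the split.

**(D3)** Larger answer alphabets add nothing. Suppose a grade answers according to $CP+(1-C)Q$ on a finite alphabet, at cost $D(P\|Q)$ per unit intensity. Let $L=P/Q$. For letters $y,y'$ with $L(y)>1>L(y')$, let $Q_{yy'}$ be the law on $\{y,y'\}$ under which $L$ has mean one, and give it weight

$$Q(y)Q(y')\big(L(y)-L(y')\big)\big/E_Q(L-1)_+.$$

Together with the point masses at letters where $L=1$, these laws mix to $Q$. Their products with $L$ mix to $P$. Splitting the grade with these weights, and ignoring the split during selection, gives yes/no grades with the same total cost and the same output law.

#### 2.2.3. *From designs to sketches*

**Proposition 2.3.** *Fix a design of size $k$ and cost $\beta$, and fix $\varepsilon>0$. For large $m$ and $r$ there is a scheme with*

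$$a\le k\log_2r+O(1),\qquad b\ln2\le(\beta+\varepsilon)r$$

*such that, for every pair $A,B$, the law of $r\hat J$ is within $\varepsilon$ of the law of $\hat C$ with parameter $C(A,B)$.*

*Proof.* The seed makes any random choice of design. Take $\eta>0$ small and then an integer $\lambda$ large. Independently assign each element of the universe to grade $g$ with probability $\mu_g/m$, and to no grade with the remaining probability. An element of grade $g$ also receives a uniform *bucket* among $\lceil\mu_gr/\lambda\rceil$ and a uniform *tag* in $[\lambda^2]$.

To sketch $A$, apply the selection rule to its graded elements, choosing uniformly within each grade. Store the grade, bucket and tag of each selected element. This takes $k\log_2r+O(1)$ bits.

To sketch $B$, treat each bucket separately. For a bucket of grade $g$, put $\Gamma=\exp\big(\lambda(D(q_g\|p_g)+\eta)\big)$. The seed supplies $\lceil\lambda\Gamma\rceil$ tables, indexed by tags, with independent Bernoulli$(p_g)$ entries. The *target law* of a table has Bernoulli$(q_g)$ entries instead at the tags occupied by $B$. Let $\rho$ be its density with respect to the law of the supplied tables.

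Scan the tables, accepting each with probability $(\rho/\Gamma)\mathbf 1\{\rho\le\Gamma\}$. Store the index of the first accepted table, or 1 if there is none. The total length in nats is

$$\sum_g\lceil\mu_gr/\lambda\rceil\big(\lambda D(q_g\|p_g)+\lambda\eta+\ln\lambda+O(1)\big)\le(\beta+\varepsilon)r.$$

The answer for a selected element is the entry at its tag in the stored table. We output $\hat J=\hat C/r$.

Let $e_0$ be the target probability of $\rho>\Gamma$. Each table is accepted with probability $(1-e_0)/\Gamma$, and an accepted table has the target law conditioned on $\rho\le\Gamma$. So the stored table is within $e_0+e^{-\lambda(1-e_0)}$ of the target law. Under that law, $\ln\rho$ is a sum over the occupied tags of independent terms with mean $D(q_g\|p_g)$ and fixed finite variance. If at most $\lambda+\lambda^{2/3}$ tags are occupied, Chebyshev's inequality gives $e_0\to0$ as $\lambda\to\infty$.

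As $m\to\infty$, the grade counts of $A$ converge to the required Poisson counts. Given the counts, the selected elements are a uniform sample from $A$ without replacement. Their memberships in $B$ are therefore within $k^2/m$ of independent Bernoulli$(C)$ coins. As $r\to\infty$, the graded elements of $A$ lie in distinct buckets with probability tending to one.

Each selected element shares its bucket with a binomial number of elements of $B\setminus A$, of mean at most $\lambda$. The probability of a tag collision is thus at most $1/\lambda$, and that of a load above $\lambda+\lambda^{2/3}$ is $O(\lambda^{-1/3})$. Outside these events, target tables give exactly the answers of the design. At most $k$ buckets are read, so the total discrepancy is below $\varepsilon$ for large $\lambda$, $m$ and $r$. □

### 2.3. Arbitrary Sketches

We now show that designs can imitate every scheme. Throughout this section $k\ge0$ is fixed, and

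$$\limsup\frac a{\log_2r}<k+1,\qquad \frac{b\ln2}{r}\to\beta\in(0,\infty]. \tag{2.6}$$

There are finitely many pairs of sketching maps, so we may take the seed from a finite set and let the estimator be randomized. All $o(1)$ terms are uniform over schemes.

#### 2.3.1. *A random pair of sets*

Put $K=\lfloor u/n\rfloor-1$. Identify part of the universe with $[n]\times[K]$, and call $\{i\}\times[K]$ block $i$. Let $X_1,\dots,X_n$ be independent and uniform in $[K]$, and let $B=\{(i,X_i):i\in[n]\}$. Write $M$ for the sketch of $B$.

Put $\alpha=(m-m^{2/3})/n$ and $N=\lceil\sqrt r\rceil$. Independently draw uniform $\theta_i\in[0,1]$ and a uniform $z\in\{0,\alpha,\dots,(N-1)\alpha\}$. Let

$$Z=\{i:\theta_i\le z\},\qquad Y=\{i:z<\theta_i\le z+\alpha\}.$$

For each $i\in Y$ toss a Bernoulli$(C)$ coin $\sigma_i$. If $\sigma_i=1$, put $(i,X_i)$ in $A$. Otherwise put a fresh uniform element of block $i$ in $A$.

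With probability $1-o(1)$ we have $m-2m^{2/3}\le|A|\le m$. Before sketching, pad $A$ to size $m$ in a fixed way with elements outside $[n]\times[K]$. If $A$ is too large, use a fixed set instead. The padded pair has containment $C+o(1)$ in probability and is independent of the seed. Below, $A$ denotes the unpadded set.

The *context* consists of the seed, $z$, $Z$ and $X_Z$. We work conditionally on it and consider only blocks outside $Z$. Error bounds are averaged over contexts. Given the context, the $X_i$ are still independent and uniform. The set $A$ is independent of the coins, and has a product law $\pi$ that does not depend on $C$. Under $\pi$, a block is used with probability $\alpha'$ and an element with probability $w$, where

$$\alpha'=\frac{\alpha}{1-z}=\frac{1+o(1)}r,\qquad w=\frac{\alpha'}K.$$

#### 2.3.2. *The sketch of the small set*

**Lemma 2.4.** *In each context there is a function $T$ of $A$, not depending on $C$, that determines the sketch of $A$ and a set $S\subseteq A$ with $|S|\le k$. On average over $T$, the conditional law of the $X_i$ in the blocks not met by $S$ is within $o(1)$ of uniform, uniformly in $C$.*

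*Proof.* Choose $\varepsilon\in(0,1/3)$ with $a\le(k+1-3\varepsilon)\log_2r$ eventually. Apply Lemma 2.1 to each of the at most $2^a$ families on which the sketch is constant, with

$$R=r^{1-\varepsilon/(k+1)},\qquad y=r^{-(k+1-2\varepsilon)}.$$

The leftover sets have total measure at most $r^{-\varepsilon}$. For them let $T$ record the sketch and the fact that $A$ is left over, and put $S=\emptyset$. Otherwise let $T$ be the piece containing $A$, and $S$ its core. Since $R^{k+1}>1/y$, we have $|S|\le k$.

Fix a piece. Apply Lemma 2.1 again, to its link, with spread parameter 2 and $y=r^{-(k+2)}$. The leftover has conditional probability at most $1/r$. Otherwise we obtain a second core $H$ with $|H|\le(k+2)\log_2r$, and a 2-spread link of measure $e^{-h}$ with $h\le(k+2)\ln r$. On the leftover put $H=\emptyset$.

First consider the blocks not met by $S\cup H$. Let $g$ be the density of $A$ on these blocks, given the second piece. Requiring a block to be unused multiplies probabilities by at most $(1-\alpha')^{-1}\le2$. Together with spreadness, this shows that (2.3) applies to $g$.

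In one block, the passage from $A$ to $X_i$ sends a density $f$ to

$$v\longmapsto E_\pi f+C\alpha'\Big(f(v)-\frac1K\sum_{v'\in[K]}f(v')\Big).$$

This linear map fixes constants and preserves means. On mean-zero functions it multiplies the squared $L^2$ norm by at most $\alpha'$. Taking tensor products, the $\chi^2$ divergence from uniform of the $X_i$ in these blocks is at most

$$\sum_{d\ge1}\alpha'^d\|g^{=d}\|_2^2\le\sum_{d\ge1}\big(\alpha'K_1(1+h)\big)^d=O\Big(\frac{\ln r}r\Big).$$

Consequently, given $T$, the law in the statement is within $o(1)$ of the law with density

$$\bar g=E_H\prod_{(i,v)\in H}\big(1-C+CK\,\mathbf 1\{X_i=v\}\big).$$

Let $H'$ be an independent copy of $H$. In the second moment of $\bar g$, a common element of $H$ and $H'$ contributes a factor $1+C^2(K-1)\le1+K$. Every other block contributes a factor in $[0,1]$. The first link is $R$-spread, so $P(H_0\subseteq H')\le(Rw)^{|H_0|}$ for every $H_0$. Hence

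$$E\bar g^2\le E(1+K)^{|H\cap H'|}=E_H\sum_{H_0\subseteq H}K^{|H_0|}P(H_0\subseteq H')\le E(1+R\alpha')^{|H|}=1+o(1),$$

because $R\alpha'\log r\to0$. Thus $E|\bar g-1|=o(1)$. □

#### 2.3.3. *The two sketches together*

**Proposition 2.5.** *Assume (2.2) and (2.6), and fix $\eta>0$. Eventually, every $(a,b)$-scheme has an associated design of size $k$ and cost at most $\beta$ with the following property. For all $C\le1-\eta$, the law of $\hat C$ is within $\eta$ of the law of $r\hat J$ on the random pair of Section 2.3.1.*

*Proof.* Given $T$, the blocks met by $S$ are independent of the others, and they are generated from at most $k$ coins. By Lemma 2.4, $(T,X)$ can be generated to within $o(1)$ from $k$ Bernoulli$(C)$ coins. By (D1), this settles the case $\beta=\infty$. Assume now that $\beta<\infty$.

For an event $\mathcal E$ determined by $X$, superadditivity of relative entropy with respect to a product law gives

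$$w\sum_x\phi\big(K\,P(x\in B\mid\mathcal E)\big)=\alpha'\sum_iD\big(P_{X_i\mid\mathcal E}\,\|\,\mathrm{unif}\big)\le\alpha'\ln\frac1{P(\mathcal E)}. \tag{2.7}$$

Define $L_x=K\,P(x\in B\mid M)$. This is a function of $M$ with mean one. Averaging (2.7) over $M$ yields

$$w\sum_xE\phi(L_x)\le\alpha'b\ln2=\beta+o(1). \tag{2.8}$$

Let $P_0$ be the law under which $(A,\sigma)$ and $M$ are independent, with their true marginals. For finite measures, the *excess* of $\nu$ over $\nu'$ is the mass of $(\nu-\nu')_+$. Excess obeys the triangle inequality, and it equals total variation for probability laws. Fix a large constant $\Lambda$ and a small constant $\xi>0$.

*Step 1: the likelihood factorizes over $A$.* In this step only the seed is fixed. Put

$$f(y)=\sum_iE_\theta\,I\big(X_i;\,M,(X_j)_{j\ne i,\ \theta_j\le y}\big).$$

This function is nondecreasing. The chain rule in the order of the $\theta_i$ gives $\int_0^1f=I(X;M)\le b\ln2$.

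Consider the relative entropy of the law of $X_Y$ given $(M,X_Z)$ from the product of its marginals. By the same chain rule, its expectation for fixed $z$ is

$$\int_z^{z+\alpha}\big(f(y)-f(z)\big)\,dy\le\alpha\big(f(z+\alpha)-f(z)\big).$$

The average over $z$ telescopes, and is at most

$$\frac{\alpha f(N\alpha)}N\le\frac{\alpha b\ln2}{N(1-N\alpha)}=o(1).$$

Replace the conditional law of $X_Y$ by the product of its marginals. By Pinsker's inequality, the true law $P$ of $(A,\sigma,M)$ is within $o(1)$ of the resulting probability law

$$\tilde P=P_0\prod_{x=(i,v)\in A:\ \sigma_i=1}L_x.$$

*Step 2: only the factors in $S$ matter.* The $(T,M)$-marginal of $\tilde P$ has density $G\,G_{\rm out}$ with respect to that of $P_0$, where

$$G=\prod_{x\in S}\psi_C(L_x),\qquad G_{\rm out}=E_0\Big[\prod_{x\in A\setminus S}\psi_C(L_x)\ \Big|\ T,M\Big].$$

Multiply both $P$ and $\tilde P$ by

$$(1-C)^{-|S|}\,\mathbf 1\{\text{all coins on }S\text{ are }0\}\le\eta^{-k}.$$

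The resulting measures still differ by $o(1)$. The first is the true law with the coins on $S$ set to zero, so by Lemma 2.4 its $(T,M)$-marginal is within $o(1)$ of that of $P_0$. The second has $(T,M)$-density $G_{\rm out}$. Hence $E_0|G_{\rm out}-1|=o(1)$.

Let $\mathcal B$ be the event that $L_x\le\Lambda$ for all $x\in S$. On $\mathcal B$ we have $G\le\Lambda^k$. For $L>\Lambda$ we have $\psi_C(L)\le L\le\phi(L)/(\ln\Lambda-1)$, so (2.8) gives

$$\tilde P(\mathcal B^c)\le w\sum_xE\big[\psi_C(L_x)\mathbf 1\{L_x>\Lambda\}\big]\le\frac{\beta+o(1)}{\ln\Lambda-1}.$$

The excess of the true law of $(T,M)$ over $G\mathbf 1_{\mathcal B}P_0$ is therefore at most $\beta/(\ln\Lambda-1)+o(1)$.

*Step 3: rounding.* Call $x$ *active* if $E\phi(L_x)\ge\xi^2$. By (2.8), the set $U$ of active elements eventually satisfies

$$\mu:=w|U|\le(\beta+1)/\xi^2.$$

For active $x$ put $\ell_x=\xi\lfloor\min(L_x,\Lambda)/\xi\rfloor$. These variables take values in a fixed finite set $\Sigma$. Put

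$$S'=S\cap U,\qquad G'=\prod_{x\in S'}\psi_C(\ell_x)\le\Lambda^k.$$

For inactive $x$, Pinsker's inequality gives $E|L_x-1|\le\sqrt2\,\xi$. Also $S$ is independent of $M$ under $P_0$. Changing one factor at a time shows that the excess of $G\mathbf 1_{\mathcal B}P_0$ over $G'P_0$ is at most $2k\Lambda^k\xi$.

*Step 4: making the rounded variables independent.* Draw $y_1,y_2,\dots$ independently and uniformly from $U$, and draw $j$ uniformly from $\{0,\dots,N-1\}$. Add $j,y_1,\dots,y_j$ to the context, and put $V=(\ell_{y_1},\dots,\ell_{y_j})$. This is a function of $M$, of entropy at most $N\ln|\Sigma|=o(r)$. If $U$ is empty, take $V$ constant.

For a tuple $\mathbf x$ of active elements, let $\Delta(\mathbf x)$ be the expected distance between the law of $(\ell_x)_{x\in\mathbf x}$ given $V$ and the product of its marginals. Let $h_i$ be the entropy of $\ell_{y_{i+1}}$ given $\ell_{y_1},\dots,\ell_{y_i}$ and all the positions. The sequence $h_i$ is nonincreasing and lies in $[0,\ln|\Sigma|]$.

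For an independent uniform tuple of length $s\le k$, the expected relative entropy from the product of marginals is

$$E_j\sum_{i<s}(h_j-h_{j+i})\le k^2\ln|\Sigma|/N.$$

Thus $E\Delta\le k\sqrt{\ln|\Sigma|/N}$ for such a tuple. Any given set of $s$ elements lies in $A$ with probability at most $w^s$. Summing over all candidates for $S'$ gives

$$E\Delta(S')\le\sum_{s\le k}\frac{\mu^s}{s!}\,k\sqrt{\frac{\ln|\Sigma|}N}=o(1). \tag{2.9}$$

*Step 5: the design.* Draw a context and a value $v$ of $V$. Put $\bar L_x=E[L_x\mid V=v]$, and call $x$ *regular* if $|\bar L_x-1|\le\xi$. By (2.7),

$$E\,w\sum_x\phi(\bar L_x)\le\alpha'N\ln|\Sigma|=o(1).$$

Hence, under $P_0$, the set $A$ contains an irregular element with probability $o(1)$.

Make each active $x$ a grade of intensity $w$ with answer alphabet $\Sigma$, as allowed by (D3). Let $Q_x$ be the law of $\ell_x$ given $V=v$. For irregular $x$ put $P_x=Q_x$. For regular $x$ put

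$$P_x(\ell)=\frac{E[L_x\mathbf 1\{\ell_x=\ell\}\mid V=v]}{\bar L_x}\ \ge\ \frac{\ell\,Q_x(\ell)}{1+\xi}, \tag{2.10}$$

where the inequality uses $\ell_x\le L_x$. For regular $x$, data processing gives

$$D(P_x\|Q_x)\le\frac{E[\phi(L_x)\mid v]-\phi(\bar L_x)}{\bar L_x}\le\frac{E[\phi(L_x)\mid v]}{1-\xi}.$$

Average (2.7) over the values of $M$ given $V=v$. This bounds the cost by

$$\frac{\alpha'\big(b\ln2+\ln(1/P(V=v))\big)}{1-\xi}.$$

Since $V$ has entropy $o(r)$, the cost is at most $\beta/(1-2\xi)$ with probability $1-o(1)$. We correct the cost at the end.

The Poisson tokens are within $\alpha'\mu=o(1)$ of the random set $A\cap U$. Indeed, a block whose active elements have total intensity $\gamma\le\alpha'$ contributes at most $\gamma^2$ to the distance. We may therefore analyze the design with token set $A\cap U$.

The selection rule samples $A$ given $A\cap U$, computes $T$, and selects $S'$. The estimator samples $T$ given $S'$. It samples $M$ from its law given $V=v$ and given that $(\ell_x)_{x\in S'}$ equals the observed answers. It then outputs the scheme's value of $r\hat J$. Conditioning on an impossible event is resolved arbitrarily. None of these rules depends on $C$.

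Let $\nu$ be the resulting law of $(T,M)$. Write $\boldsymbol\ell=(\ell_x)_{x\in S'}$. When $S'$ contains only regular elements, (2.10) gives

$$(1+\xi)^k\,\nu(T,M)\ge P(T)\,P(v)\Big(\prod_{x\in S'}Q_x(\ell_x)\Big)G'\,P(M\mid v,\boldsymbol\ell).$$

The measure $G'P_0$ is given by the right side with the product replaced by the joint probability $P(\boldsymbol\ell\mid v)$. By (2.9) and $G'\le\Lambda^k$, the excess of $G'P_0$ over $\nu$ is at most $(1+\xi)^k-1+o(1)$.

Finally, replace the designs of cost above $\beta/(1-2\xi)$ by a design of cost zero, and apply (D2) to bring the cost down to $\beta$. Adding the errors, the laws of $\hat C$ and $r\hat J$ differ by at most

$$\frac\beta{\ln\Lambda-1}+2k\Lambda^k\xi+(1+\xi)^k-1+2k\xi+o(1).$$

Choose $\Lambda$ large and then $\xi$ small. □

## 3. Results

### 3.1. The Optimal Probability of Deviation

**Theorem 3.1.** *Fix $c,\delta\in(0,1)$, an integer $k\ge0$ and $\beta\in(0,\infty]$. Suppose that (2.2) holds and that*

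$$a-k\log_2r\to\infty,\qquad\limsup\frac a{\log_2r}<k+1,\qquad\frac{b\ln2}r\to\beta.$$

*Then*

$$\tau(k,\beta,\delta+)\le\liminf t^*(a,b,\delta)\le\limsup t^*(a,b,\delta)\le\tau(k,\beta,\delta-).$$

*In particular, $t^*(a,b,\delta)\to\tau(k,\beta,\delta)$ for all but countably many $\delta$.*

*Proof.* For the upper bound, take $\delta_0<\delta$ and a design that nearly attains $\tau(k,\beta,\delta_0)$. By (D2) we may assume its cost is strictly below $\beta$. Apply Proposition 2.3. By (2.1), $|\hat C-C|<\delta_0C$ implies $|\hat C/r-J|<\delta J$ for large $r$.

For the lower bound, take $\delta_1>\delta$, a small $\eta>0$, and a scheme with worst-case error probability $t$. For $C\in[c+\eta,1-\eta]$, the random pair has containment at least $c$ with probability $1-o(1)$, and $rJ=C+o(1)$ in probability. Hence, uniformly in such $C$,

$$P\big(|r\hat J-C|\ge(\delta+\eta)C\big)\le t+o(1).$$

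By Proposition 2.5, some design of size $k$ and cost at most $\beta$ satisfies the same bound with an extra $\eta$. Every point of $[c,1]$ is within $\eta$ of this range. For small $\eta$, (D1) therefore gives $\tau(k,\beta,\delta_1)\le t+(k+1)\eta+o(1)$. Let $\eta\to0$ and $\delta_1\downarrow\delta$.

The last assertion holds because a monotone function has at most countably many discontinuities. □

### 3.2. Space Required for the Small Set

Recall from (D1) that $\tau(k,\infty,\delta)$ is the minimax error probability with $k$ coin tosses.

**Corollary 3.2.** *Fix $k\ge1$ and $t$ with $\tau(k,\infty,\delta-)<t<\tau(k-1,\infty,\delta+)$. Under (2.2), the shortest sketch of $A$ that permits error probability $t$ has $(k+o(1))\log_2r$ bits, even if the estimator is given all of $B$. Moreover, $a=k\log_2r+O(1)$ and $b=O(r)$ suffice together.*

*Proof.* For sufficiency, apply Proposition 2.3 to a design with error probability below $t$ at some $\delta_0<\delta$. For necessity, apply Theorem 3.1 with $k-1$, $\beta=\infty$ and $a=\lfloor(k-\varepsilon)\log_2r\rfloor$, for any $\varepsilon\in(0,1)$. □

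### 3.3. The Trade-off at High Accuracy

We now solve (2.5) for small $\delta$. Define

$$F(\beta)=\sup\left\{\frac{c^2(q-p)^2}{s(1-s)}:\ 0<p<1,\ \ p\le q\le1,\ \ D(q\|p)\le\beta\right\},\qquad s=p+c(q-p). \tag{3.1}$$

**Lemma 3.3.** *The function $F$ is concave and strictly increasing, with $F(0)=0$ and $F(\infty)=c/(1-c)$. For $0<\beta<\infty$ the supremum is attained, and every maximizer has $q<1$.*

*Proof.* Let $\bar F(\beta)$ be the supremum of $E[1/\psi_c(L)]-1$ over random variables $L\ge0$ with $EL=1$ and $E\phi(L)\le\beta$. Problem (3.1) is the special case in which $L$ equals $q/p$ with probability $p$ and $(1-q)/(1-p)$ otherwise.

Mixing laws shows that $\bar F$ is concave. For finite $\beta$ the feasible laws are uniformly integrable and weakly compact, so a maximizer $L^*$ exists. Since $L^*$ is not identically zero, $\bar F(\beta)<c/(1-c)$. Taking $q=1$ and $p\to0$ shows that $\bar F(\beta)\to c/(1-c)$ as $\beta\to\infty$. Hence $\bar F$ is strictly increasing and has a positive supergradient $\lambda$ at each $\beta>0$.

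It follows that $L^*$ maximizes $Eh(L)$ among all laws of mean one, where $h=1/\psi_c-\lambda\phi$. So $L^*$ is supported on the points where $h$ touches a line that supports its concave envelope at 1.

The sign of $h''(L)$ is that of $2c^2L-\lambda\psi_c(L)^3$. This expression is strictly concave in $L$, and negative at zero and near infinity. Thus $h$ is strictly concave, then possibly strictly convex, then strictly concave. A line above $h$ therefore touches it at most twice. It cannot touch at zero, since $h'(0+)=+\infty$.

So every maximizer takes exactly two values, both positive. This gives $\bar F=F$ and $q<1$. □

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4.** *Fix $c\in(0,1)$. Let $\delta\to0$ with $\delta^2k\to x\in(0,\infty)$ and $\delta^2\beta\to y\in(0,\infty]$. Then*

$$\tau(k,\beta,\delta)\longrightarrow2\Phi\Big(-\sqrt{x\,F(y/x)}\Big), \tag{3.2}$$

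*and designs with one grade attain this limit. The lower and upper limits of $t^*$ in Theorem 3.1 converge to the same value.*

*Proof.* For the upper bound, fix $0<p<q<1$ with $D(q\|p)<y/x$. Use one grade of intensity $k+k^{2/3}$. Its cost is eventually below $\beta$, and at least $k$ tokens appear with probability tending to one. Select $k$ of them, let $\bar Y$ be the fraction answering yes, and put

$$\hat C=\frac{\bar Y-p}{q-p}.$$

With $s_C=p+C(q-p)$, the variance of $\hat C/C$ is $s_C(1-s_C)/\big(kC^2(q-p)^2\big)$. It is largest at $C=c$, because $s_C/C$ and $(1-s_C)/C$ both decrease. The central limit theorem holds uniformly for $s_C\in[p,q]$. Optimizing over $p$ and $q$ gives the upper bound in (3.2).

For the lower bound, take any design. Condition on the choice from its list and on the selected grades. The law of these does not depend on $C$. Put

$$I=\delta^2\sum_{\text{selected tokens}}\frac{c^2(q_g-p_g)^2}{s_g(1-s_g)},\qquad s_g=p_g+c(q_g-p_g).$$

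Then $I\le\delta^2kc/(1-c)$. The expected sum of $D(q_g\|p_g)$ over the selected tokens is at most $\beta$. Lemma 3.3 and Jensen's inequality therefore give

$$EI\le\delta^2k\,F(\beta/k). \tag{3.3}$$

Fix an integer $j$, and let $C_i=c\big(\tfrac{1+\delta}{1-\delta}\big)^i$ for $0\le i\le j$. Let $P_i$ be the conditional law of the answers at $C_i$. The likelihood ratio of one answer, for $C_{i+1}$ against $C_i$, has the form $1+(C_{i+1}-C_i)\zeta$. Here $C_{i+1}-C_i=(2+o(1))c\delta$. Under $P_i$, uniformly over grades,

$$E\zeta=0,\qquad|\zeta|\le\frac1{\min(C_i,1-C_i)},\qquad E\zeta^2=(1+o(1))\frac{(q_g-p_g)^2}{s_g(1-s_g)}.$$

By Taylor expansion and Lindeberg's theorem, $\ln(P_{i+1}/P_i)$ is asymptotically normal under $P_i$, with mean $-2I$ and variance $4I$. This holds along every sequence of selections on which the bounded quantity $I$ converges. Hence, uniformly over selections,

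$$\sum_\omega\min\big(P_i(\omega),P_{i+1}(\omega)\big)=2\Phi(-\sqrt I)+o(1).$$

No estimate is correct for two different $C_i$. So the $j+1$ success probabilities sum to at most

$$\sum_\omega\max_iP_i(\omega)\le1+\sum_{i<j}\sum_\omega\big(P_{i+1}(\omega)-P_i(\omega)\big)_+=j+1-2j\,\Phi(-\sqrt I)+o(1).$$

After averaging over the conditioning, some $C_i$ has error probability at least $\frac j{j+1}E\big[2\Phi(-\sqrt I)\big]-o(1)$. The function $I\mapsto\Phi(-\sqrt I)$ is convex and decreasing. Apply (3.3) and let $j\to\infty$ to obtain (3.2).

The last assertion follows from Theorem 3.1 by applying (3.2) with $\delta(1\pm\delta)$ in place of $\delta$. □

To read this as a space bound, write $z_t=\Phi^{-1}(1-t/2)$ and

$$a\approx\frac{x}{\delta^2}\log_2r,\qquad b\approx\frac{y}{\delta^2\ln2}\,r.$$

Take the limit (2.2) first and $\delta\to0$ second. Error probability $t$ is then achievable if $xF(y/x)>z_t^2$, and impossible if $xF(y/x)<z_t^2$. There are three consequences.

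- The infimum of feasible $x$ is $z_t^2(1-c)/c$, and approaching it forces $y\to\infty$. The two sketches cannot both have their smallest possible size.
- At every finite point of the boundary, the optimal single filter has false negatives, by Lemma 3.3. A Bloom filter has none.
- In the same limit, (2.4) at $C=c$ is never better than $2e^{-xc/3}$, and it uses $\Theta(n)$ bits for $B$. The value (3.2) is at most $e^{-xF(y/x)/2}$, and it uses $O(r/\delta^2)$ bits. The exponent tends to $xc/(2(1-c))$ as $y$ grows.

For the one-grade design, with its parameters fixed and unit-cost access to the seed, the sketches are built in $O(m)$ and $O(n)$ time. An estimate takes $k$ table lookups.

## 4. Conclusion

For fixed accuracy and a growing size ratio, sampling the small set and querying filters of the large set is optimal among all pairs of sketches, provided the filters may be subsampled and may have false negatives. Theorem 3.1 gives the limiting error probability, and Theorem 3.4 makes it explicit for small $\delta$.

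These results are asymptotic, and they do not cover accuracy that increases at an arbitrary rate with $r$. For fixed $\delta$ and finite $\beta$ we have no closed form for (2.5). The tables in Proposition 2.3 have large constant size, and we report no experiments. A practical filter near the optimum of (3.1) would be the next step toward metagenomic use.
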